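# HOW MANY DIGITS MAKE A LOAD GENERIC? SHARP THRESHOLDS FOR THE EVALUATION OF CLARKE'S GRADIENT IN AFFINE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

Roubíček showed that, after almost any shift of the load, the adjoint equations of a polyhedral variational inequality give Clarke's generalized gradient at every control. We determine how many random binary digits per coordinate such a shift needs in the worst case. The matrix is constant, the load is affine in the control, there are $k\to\infty$ constraints, and the dimension of the state is subexponential in $k$. If the number of controls is unrestricted, the answer is asymptotically $k$ for the gradient formula, $k\log_2(1+\sqrt2)$ for the linear independence qualification, and $k\log_2 3$ for Roubíček's Ψ-transversality. All three bounds are attained by obstacle problems with Stieltjes matrices close to the identity. With one control and $2\ell+4$ simple bounds, the gradient formula can fail for every shift with $\ell$ digits.

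## 1. FORMULATION OF THE PROBLEM AND KNOWN RESULTS

Let $I_K$ be a set of $k$ indices and let
$$K=\{x\in\mathbb R^n;\ \langle b_i,x\rangle\ge c_i\ \ \forall i\in I_K\}.$$
Given a shift $a\in\mathbb R^n$ and a control $u\in\mathbb R^m$, the state $x(u)$ is the solution of

$(\mathrm P_u)\qquad x\in K,\qquad\langle Ax-f(u)-a,\ y-x\rangle\ge0\quad\forall y\in K.$

We speak of an *affine problem* if the following two conditions hold:

(1) $A$ is symmetric, positive definite and independent of $u$, and $f(u)=f(0)+Fu$;

(2) $K\neq\emptyset$, and for each $x\in\mathbb R^n$ the vectors $b_i$ with $\langle b_i,x\rangle=c_i$ are linearly independent.

The state and its unique multipliers are characterized by
$$Ax-f(u)-a=\sum_i\lambda_ib_i,\qquad \lambda_i\ge0,\quad r_i=\langle b_i,x\rangle-c_i\ge0,\quad\lambda_ir_i=0.\tag{3}$$
We use the notation of Roubíček [13]. The *strongly active* indices ($\lambda_i>0$) form the set $I_a(u)$, the *semi-active* ones ($\lambda_i=r_i=0$) form $I_0(u)$, and
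$$\mathscr I(u)=\{I;\ I_a(u)\subset I\subset I_a(u)\cup I_0(u)\}.$$
For a $C^1$ cost $j$ put $J(u)=j(u,x(u))$. Replacing $K$ by $K(I)=\{x;\ \langle b_i,x\rangle=c_i\ \forall i\in I\}$ gives a smooth function $J_I$, whose gradient costs one adjoint equation. A bundle method minimizing $J$ may use any of these gradients provided that Clarke's generalized gradient satisfies
$$\partial J(u)=\operatorname{co}\{\mathrm DJ_I(u);\ I\in\mathscr I(u)\}.\tag{4}$$

By [13; Theorem 2.1], formula (4) holds at all controls if the load is Ψ-transversal. By [13; Theorem 3.2], the load $f+a$ is Ψ-transversal for almost all $a$. Genericity results of the same kind are known for the linear independence qualification in programs with complementarity constraints [14] and in abs-smooth programs [2].

A shift produced by a computer, however, lies in a finite set, on which these theorems give no information. We therefore draw $a$ uniformly from
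$$G_\ell=\{0,\ 1/N,\ \dots,\ (N-1)/N\}^n,\qquad N=2^\ell,$$
and ask how large the number of digits $\ell$ has to be. Some restriction such as (1) is necessary, because a general smooth $f$ can be bent so as to defeat each of finitely many shifts.

We consider three properties, each required at all controls simultaneously and each implying the one above it. They are defined precisely in Section 2.

| Property | Digits per constraint, $\beta$ |
|---|---|
| (G) the gradient formula (4) | $1$ |
| (L) the linear independence qualification for (3) | $\log_2(1+\sqrt2)=1.271\ldots$ |
| (Ψ) Ψ-transversality | $\log_23=1.584\ldots$ |

Let $k\to\infty$ and $\log n=o(k)$. If $\ell\ge(\beta+\varepsilon)k$, then every affine problem has the property with probability tending to one. If $\ell\le(\beta-\varepsilon)k$, then some affine problem, with a number of controls that grows with $k$, lacks it with probability close to one. In these examples $K=\mathbb R^k_+$, and $A$ is a Stieltjes matrix (positive definite with nonpositive off-diagonal entries) close to the identity. Thus the effect is not caused by ill-conditioning of $A$.

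Let us compare this with earlier work.

For one control fixed in advance and $K=\mathbb R^k_+$, about $\log_2k$ digits suffice. Indeed, when the other coordinates of $a$ are given, only one value of $a_i$ makes $i$ semi-active. This is the argument of the isolation lemma of Mulmuley, Vazirani and Vazirani [11]. The estimates of Lee, Park and Aiken [9] for automatic differentiation with machine numbers are also of this pointwise type.

To exclude all degeneracies at once, one usually counts them and applies the Schwartz–Zippel lemma [15], cf. [5]. This gives our upper bound for (Ψ), but not those for (L) and (G).

The nearest lower bound known to us is that of Kane, Lovett and Rao [8]. They show that labels from $\mathbb F_2^\ell$ on the $k$ edges of a balanced complete bipartite graph need $\ell$ of order $\sqrt k$ if no simple cycle is to have zero sum. Exponentially long solution paths of parametric programs are classical [12], [6]. They do not by themselves answer our question, since an exceptional hyperplane need not contain any point of $G_\ell$.

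Our proofs borrow two further ideas. The first is the mirroring of cyclic polytopes, due to Babson, Billera and Chan [1] and realized geometrically by Joswig and Ziegler [7]. (The rate $1+\sqrt2$ also arises from cyclic polytopes in von Stengel's games with many equilibria [16].) The second is the second-moment argument for random subset sums, cf. [3].

Section 2 contains the upper bounds and Section 3 the matching examples. Section 4 treats a single control.

## 2. THREE KINDS OF GENERAL POSITION AND THE DIGITS THAT SUFFICE

The three constants count three different objects. The space of loads is divided into at most $2^k$ convex cells, one for each active set, and the affine space $f(\mathbb R^m)+a$ cuts through this division. As $a$ moves, (G) can fail only when a whole cell enters or leaves the cut. Property (L) fails already when the cut passes through a face of too high a codimension. Property (Ψ) fails even when it passes through the affine hull of such a face, possibly far from the face itself.

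We call $I\subset I_K$ *independent* if the vectors $b_i$, $i\in I$, are linearly independent. For such $I$ and a load $w\in\mathbb R^n$, solve
$$Ax-w=\sum_{i\in I}\lambda_ib_i,\qquad x\in K(I).$$
Put $\varphi_{I,i}(w)=\lambda_i$ for $i\in I$, and $\varphi_{I,i}(w)=\langle b_i,x\rangle-c_i$ for $i\notin I$. These $k$ functions are affine. They define the polyhedra
$$C_I=\{w;\ \varphi_{I,i}(w)\ge0\ \ \forall i\in I_K\},\qquad Q_I=\{u;\ f(u)+a\in C_I\}.$$
By (3), $u\in Q_I$ if and only if $I\in\mathscr I(u)$. The semi-active indices of a load $w\in C_I$ are those with $\varphi_{I,i}(w)=0$.

For disjoint sets $I,P$ with $I\cup P$ independent, define the *flat*
$$Z(I,P)=\Big\{Ax-\sum_{i\in I}\lambda_ib_i;\ x\in K(I\cup P),\ \lambda\in\mathbb R^I\Big\}.$$
Since $A$ is positive definite, it is an affine space of codimension $\operatorname{card}P$. For any $I,P$ with independent union,
$$\{w;\ \varphi_{I,i}(w)=0\ \ \forall i\in P\}=Z(I\setminus P,P).\tag{5}$$
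Hence the functions in (5) have independent gradients. In view of (2), every nonempty $C_I$ therefore has interior points. We write $Z^0$ for the linear space parallel to a flat $Z$.

**Definition 2.1.** The load $f+a$ has the property

- (Ψ) if $\operatorname{Range}F+Z^0=\mathbb R^n$ for every flat $Z$ that meets $f(\mathbb R^m)+a$;
- (L) if this equality holds for the flats $Z=Z(I_a(u),I_0(u))$, $u\in\mathbb R^m$;
- (G) if (4) holds for every $u$ and every $C^1$ cost $j$.

The mapping $\Psi(I_1,I_2,I_3)$ of [13] consists of the functions $\varphi_{I_1\cup I_2,\,i}$ with $i\in I_2\cup I_3$. By (5), property (Ψ) is thus Ψ-transversality in the sense of [13]. Property (L) says that the active constraints of (3), in the variables $(u,x,\lambda)$ and without the products $\lambda_ir_i$, have independent gradients. It implies $\operatorname{card}I_0(u)\le m$.

The polyhedra $Q_I$ cover $\mathbb R^m$, their boundaries are null sets, and $J=J_I$ on $Q_I$. The generalized gradient is the convex hull of the limits of gradients taken outside any prescribed null set [4; Theorem 2.5.1]. Therefore
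$$\partial J(u)=\operatorname{co}\{\mathrm DJ_I(u);\ I\in\mathscr I(u),\ \operatorname{int}Q_I\ne\emptyset\}.\tag{6}$$
Under (L) every nonempty $Q_I$ has interior points, so (Ψ) ⇒ (L) ⇒ (G).

Put $\theta=1+\sqrt2$. The numbers $\pi_\nu=\sum_{2p\le\nu}2^{\nu-2p}\binom{\nu-p}{p}$ satisfy $\pi_0=1$, $\pi_1=2$ and $\pi_\nu=2\pi_{\nu-1}+\pi_{\nu-2}$. By induction,
$$\theta^{\nu-1}\le\sum_{2p\le\nu}2^{\nu-2p}\binom{\nu-p}{p}\le\theta^\nu.\tag{7}$$

We also need McMullen's upper bound theorem [10], [17; Chap. 8]. A polytope of dimension $d\ge1$ with at most $\nu$ facets has at most
$$\binom{\nu-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{\nu-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}\tag{8}$$
vertices. For $\nu>d$ this number is attained by a simple rational polytope with $\nu$ facets, the polar of a cyclic polytope. Each term in (8) is at most $\binom{\nu-p}{p}$ for some $p\le d/2$. By (7), the sum (8) is therefore at most $2^{d+1-\nu}\theta^\nu$.

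**Lemma 2.1.** For every affine subspace $E\subset\mathbb R^n$, the polyhedra $C_I\cap E$ have altogether at most $\theta^{k+1}$ distinct minimal nonempty faces.

**Proof.** Suppose $C_I\cap E\neq\emptyset$. Modulo its lineality space, it is a pointed polyhedron of some dimension $d$ with at most $k$ facets. One further inequality makes it bounded without removing any vertex. Hence $C_I\cap E$ has at most $2^{d-k}\theta^{k+1}$ minimal faces. This bound is also true for $d=0$.

Let $\Phi$ be one of these faces. It is an affine space, so the nonnegative functions $\varphi_{I,i}$ are constant on it. Let $P$ be the set of indices of those that vanish. Then $\Phi=E\cap Z(I\setminus P,P)$ and
$$\operatorname{card}P\ge\dim E-\dim\Phi\ge d.$$
All loads in $\Phi$ have the strongly active set $I\setminus P$ and the semi-active set $P$. By (5), $\Phi$ is thus a minimal face of $C_{I'}\cap E$ for each of the $2^{\operatorname{card}P}$ sets $I'$ between $I\setminus P$ and $I\cup P$.

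Give the pair $(I,\Phi)$ the weight $2^{-\operatorname{card}P}$. Each face then has total weight one, while each $I$ has total weight at most $2^{-k}\theta^{k+1}$. There are at most $2^k$ sets $I$, and the assertion follows. □

**Theorem 2.1.** Let (1) and (2) hold. Let the coordinates of $a$ be independent, and let each take any given value with probability at most $1/N$. Then
$$\Pr\{\text{(G) fails}\}\le\frac{2n\,2^k}{N},\qquad\Pr\{\text{(L) fails}\}\le\frac{n\,\theta^{k+1}}{N},\qquad\Pr\{(\Psi)\text{ fails}\}\le\frac{3^k}{N}.$$
Moreover, for every integer $r\ge1$,
$$\Pr\{\exists u:\ \operatorname{card}I_0(u)\ge m+r\}\le(n/N)^r\,\theta^{k+1}.\tag{9}$$

**Proof.** *Property* (Ψ). There are at most $3^k$ flats. If a flat $Z$ violates (Ψ), then $a$ lies in the proper affine subspace $Z-f(\mathbb R^m)$. Fixing all coordinates but a suitable one shows that this has probability at most $1/N$.

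*Property* (G). Consider the polyhedra $D_I=C_I-f(\mathbb R^m)$. We have $Q_I\ne\emptyset$ exactly when $a\in D_I$. Since $\operatorname{int}D_I=\operatorname{int}C_I-f(\mathbb R^m)$, the set $Q_I$ has interior points whenever $a\in\operatorname{int}D_I$. By (6), property (G) can fail only if $a$ lies on the boundary of some $D_I$.

In that case a supporting hyperplane at $a$ is not parallel to some coordinate vector $e_i$. Then $a$ is an endpoint of $D_I\cap(a+\mathbb Re_i)$. For given $I$, $i$ and the other coordinates, at most two values of $a_i$ have this property. Summing over $I$ and $i$ gives the bound.

*Property* (L) *and* (9). Both estimates follow if we bound by $\binom nr\theta^{k+1}N^{-r}$ the probability of the following event: for some $u$, the flat $Z=Z(I_a(u),I_0(u))$ is such that $Y=\operatorname{Range}F+Z^0$ has codimension at least $r$.

In this event there is a set $R$ of $r$ coordinates such that the vectors $e_i$, $i\in R$, are independent modulo $Y$. In particular they are independent modulo $\operatorname{Range}F$. Fix such a set $R$ and the coordinates of $a$ outside $R$. This fixes the affine space
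$$E=f(\mathbb R^m)+a+\operatorname{span}\{e_i;\ i\in R\}.$$
Every $w\in E$ can be written as $f(u')+a'$, where $a'$ agrees with $a$ outside $R$, and the vector $t(w)=(a'_i)_{i\in R}$ is uniquely determined.

Take $I\in\mathscr I(u)$. The set $C_I\cap E\cap Z$ is a face of $C_I\cap E$ containing $f(u)+a$. By the choice of $R$, the function $t$ is constant on this face. So $(a_i)_{i\in R}$ is the constant value of $t$ on some minimal face. Lemma 2.1 leaves at most $\theta^{k+1}$ such values, each of probability at most $N^{-r}$. Summing over $R$ completes the proof. □

## 3. EXAMPLES ATTAINING THE THREE BOUNDS

**Theorem 3.1.** Take one of the properties (G), (L), (Ψ), and let $\beta$ be $1$, $\log_2\theta$, $\log_23$, respectively. For every $\varepsilon\in(0,1)$ there is $k_0$ such that the following holds whenever $k\ge k_0$ and $1\le\ell\le(\beta-\varepsilon)k$.

There is an affine problem with $n=k$, $K=\mathbb R^k_+$, $m\le k$ and a Stieltjes matrix $A$ satisfying $\|A-\mathrm{Id}\|\le\varepsilon$, for which the property fails for at least the fraction $1-\varepsilon$ of all $a\in G_\ell$. In addition:

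i) the entries of $A$ and $F$ belong to a finite set of rationals depending only on $\varepsilon$, and $f(0)$ has integer entries of size $O_\varepsilon(k)$;

ii) in the case (L), each of these shifts admits a control with more than $m$ semi-active indices;

iii) in the case (G), we have $m\le\varepsilon k$, and one $C^\infty$ cost $j$ violates (4) at some control for each of these shifts.

The construction has two stages. We first build a problem of fixed size that has very many controls at which the number of semi-active indices equals the number of control variables. We then put many copies of it side by side and add a few nodes that test one linear function of all the controls. Because the copies are identical, the denominators stay bounded while the number of combinations grows exponentially. This is what produces exact coincidences on the grid.

**Definition 3.1.** A *block* of size $s$ with $d$ controls is a triple $(A_0,F_0,g)$ consisting of an $s\times s$ matrix, an $s\times d$ matrix and a vector. A *basis* is a pair $v=(S,I)$ of disjoint subsets of $\{1,\dots,s\}$ such that the vectors $A_0e_i$ ($i\in S$), $e_i$ ($i\in I$) and the columns of $F_0$ form a basis of $\mathbb R^s$. For a basis, the system
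$$A_0x-\lambda-F_0u=y,\qquad\operatorname{supp}x\subset S,\quad\operatorname{supp}\lambda\subset I\tag{10}$$
has a unique solution for each $y$, and we write its last part as $u=U_vy$. The basis is *feasible* if, for $y=g$, we have $x_i>0$ on $S$ and $\lambda_i>0$ on $I$. The $d$ indices outside $S\cup I$ form the set $P_v$.

A feasible basis remains a feasible basis under each of the following operations:

(a) a sufficiently small perturbation of the block;

(b) passing to $(DA_0D^{-1},DF_0,Dg)$, where $D$ is diagonal and positive;

(c) adding to $A_0$ a matrix whose columns lie in $\operatorname{Range}F_0$, since this changes only $u$ in (10).

Suppose $A_0$ is symmetric positive definite and $v$ is feasible. Then (10) with $y=g$ is the system (3) at the control $U_vg$, with strongly active set $I$ and semi-active set $P_v$. The solution of (3) is unique, so distinct feasible bases have distinct controls $U_vg$.

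**Lemma 3.1.** Let $\nu>2p\ge0$ be integers and let $\varepsilon\in(0,1)$. There is a rational block of size $\nu+2$ with $2p+2$ controls which has at least $2^{\nu-2p}\binom{\nu-p}{p}$ feasible bases, and whose matrix is Stieltjes with $\|A_0-\mathrm{Id}\|\le\varepsilon$.

**Proof.** *Step 1: a triangular block.* Take a simple rational polytope of dimension $2p$ with $\nu$ facets that attains (8). In terms of its slack variables, suitably ordered, it is
$$\{z\in\mathbb R^\nu_+;\ \Lambda z=\omega\},\qquad\Lambda=(\Lambda',\mathrm{Id}),$$
where $\Lambda$ has $\nu-2p$ rows. For $p=0$ take $\Lambda=\mathrm{Id}$ and $\omega=(1,\dots,1)$. There are at least $\binom{\nu-p}p$ vertices. Each has exactly $\nu-2p$ positive coordinates, and the corresponding columns of $\Lambda$ are independent.

Put $d_1=2p+1$. Let $W$ be the square matrix of order $\nu+1$ whose first $d_1$ rows vanish and whose remaining rows form $t(\Lambda,0)$, where $t$ is a large integer. The row $\rho$ of $\Lambda$ ends in the column $2p+\rho$ and becomes the row $2p+\rho+1$ of $W$. Hence $W$ is strictly lower triangular. Consider the system
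$$(\mathrm{Id}-W)x-(\mathrm{Id}+W)\lambda-\binom u0=-t\binom0\omega,\qquad u\in\mathbb R^{d_1}.\tag{11}$$
Multiplied by $(\mathrm{Id}+W)^{-1}$, it takes the form (10) with $y=g$, for a block whose matrix
$$T=(\mathrm{Id}+W)^{-1}(\mathrm{Id}-W)$$
is lower triangular with unit diagonal.

The first $d_1$ equations of (11) merely determine $u$. The others, divided by $-t$, tend to $(\Lambda,0)(x+\lambda)=\omega$ as $t\to\infty$. So for large $t$, every splitting of the support of a vertex into two sets $S,I$ is a feasible basis. This gives the required number of them.

*Step 2: symmetry.* For a small rational $\eta>0$ let $D=\operatorname{diag}(\eta^i)$, and write $DTD^{-1}=\mathrm{Id}+L$. Thus $L_{ii'}=\eta^{i-i'}T_{ii'}$ for $i>i'$. Put $A_1=\mathrm{Id}+L+L^{\mathrm T}$. As $\eta\to0$, we have both $A_1\to\mathrm{Id}$ and $D^{-1}A_1D\to T$. By (a) and (b), the bases from Step 1 are feasible for a rational block $(A_1,F_1,g_1)$.

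*Step 3: signs.* Add one node and one control that loads all nodes equally. With $\mathbf 1$ denoting a vector of ones, put
$$A_2=\begin{pmatrix}A_1&0\\0&1\end{pmatrix},\qquad F_0=\begin{pmatrix}F_1&\mathbf 1\\0&1\end{pmatrix},\qquad g=\binom{g_1}{0}.$$
The same pairs $(S,I)$ are feasible bases, the new control being zero. Let $\delta$ be the largest modulus of an entry of $A_1-\mathrm{Id}$, and put $A_0=A_2-\delta\mathbf 1\mathbf 1^{\mathrm T}$. By (c) the bases remain feasible. The off-diagonal entries of $A_0$ are nonpositive, and $\|A_0-\mathrm{Id}\|\le2(\nu+2)\delta\le\varepsilon$ for small $\eta$. □

For (Ψ), feasibility plays no role.

**Lemma 3.2.** Let $1\le d\le s$ and $\varepsilon\in(0,1)$. There is a rational block of size $s$ with $d$ controls which has $2^{s-d}\binom sd$ bases with pairwise distinct matrices $U_v$, and whose matrix is Stieltjes with $\|A_0-\mathrm{Id}\|\le\varepsilon$.

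**Proof.** Each square minor of $(A_0,F_0)$ is a nonzero polynomial on the space of pairs with symmetric $A_0$, as the Cauchy matrix with entries $1/(i+i')$ shows. The admissible pairs have nonempty interior in this space. We can therefore choose a rational one with all minors nonzero, and we take $g=0$.

Any $s$ columns of $(A_0,F_0,\mathrm{Id})$ are then independent. So every disjoint pair $(S,I)$ with $s-d$ elements in total is a basis. If $v\ne v'$, let $y$ be a column of $(A_0,\mathrm{Id})$ used by $v$ but not by $v'$. Then $U_vy=0$, whereas $U_{v'}y=0$ would make $s-d+1$ columns dependent. □

**Proof of Theorem 3.1.** *Step 1: choice of the block.* We choose a block and a set $\mathscr V$ of $V\ge2$ bases with distinct matrices $U_v$, as follows.

- For (G), use Lemma 3.1 with $p=0$. Then $s=\nu+2$, $d=2$ and $V\ge2^\nu$.
- For (L), use Lemma 3.1 with odd $\nu$ and with the $p$ giving the largest term in (7). Then $s=\nu+2$ and $V\ge\theta^{\nu-1}/\nu$.
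- For (Ψ), use Lemma 3.2 with the best $d$. For large $s$ we get $V\ge3^s/(s+1)$.

Fix the size so large that $2/s\le\varepsilon$ and
$$s^{-1}\log_2(V/2)>\beta-\varepsilon.\tag{12}$$

In the cases (G) and (L), multiply $g$ by a large integer. We can achieve that $g$ is integral, that the signs in (10) stay strict for all $v\in\mathscr V$ and all $y\in g+[0,1]^s$, and that the compact sets $\Omega_v=U_v(g+[0,1]^s)$ are pairwise disjoint.

In all cases choose $h\in\mathbb Z^d$ such that the vectors $\gamma_v=U_v^{\mathrm T}h$ are integral and pairwise distinct. For this it suffices to avoid finitely many proper subspaces and to clear denominators.

The case (G) needs one more selection. Let $v=(S,I)$. For each of the four sets $I'$ between $I$ and $I\cup P_v$, consider the cone
$$\Gamma(I')=\{\xi\in\mathbb R^2;\ \mathrm D\varphi_{I',i}\,F_0\xi\ge0\ \ \forall i\in P_v\},$$
where the functions $\varphi$ belong to the block. The two linear forms are independent, by (5) and because $v$ is a basis. So each cone has interior points.

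A short step from $U_vg$ in a direction interior to $\Gamma(I')$ makes $I'$ the strongly active set. Hence the four interiors are disjoint. The line $h^\perp$ consists of two rays, so it meets at most two of them. Thus $\langle h,\cdot\rangle$ has a constant sign on some interior. After replacing $h$ by $-h$ if necessary and discarding at most half of $\mathscr V$, we obtain for every $v\in\mathscr V$ a set $I_v^*$ with
$$\langle h,\xi\rangle>0\qquad\forall\xi\in\operatorname{int}\Gamma(I^*_v).\tag{13}$$
From now on $V$ is the number of the remaining bases. By (12), $s^{-1}\log_2V>\beta-\varepsilon$.

*Step 2: the problem.* Take $B$ copies of the block. The copy $\alpha$ has its own control $u^\alpha\in\mathbb R^d$, the load $g+F_0u^\alpha$ and the shift $a^\alpha$. Thus $m=dB$. Put
$$H(u)=\sum_\alpha\langle h,u^\alpha\rangle.$$
Each sequence $\mathbf v=(v_1,\dots,v_B)\in\mathscr V^B$ determines a control $u(\mathbf v)$ with the parts $u^\alpha=U_{v_\alpha}(g+a^\alpha)$. It satisfies
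$$X(\mathbf v):=H(u(\mathbf v))=\sum_\alpha\langle\gamma_{v_\alpha},g+a^\alpha\rangle\in N^{-1}\mathbb Z.$$

Let $\mu$ be the integer part of the mean of $X$, when $\mathbf v$ and the shifts are uniform and independent. Put
$$R=\lceil B^{2/3}\rceil+1,\qquad M=\lceil B^{1/6}\rceil,\qquad\Delta=(\mu-R,\mu+R].$$
For each integer $\tau\in\Delta$, add $M$ uncoupled nodes, called *probes*, with the diagonal entry $1$ and the load $H(u)-\tau$. Such a probe $t$ is semi-active exactly when $H(u)=\tau-a_t$.

Choose $B$ maximal with $sB+2RM\le k$. Fill up to $k$ nodes by uncoupled nodes with the diagonal entry $1$ and the load $-2$. Since $RM=O(B^{5/6})$, we have $B=(1-o(1))k/s$. Hence, for large $k$,
$$V^B\ge2^{(\beta-\varepsilon)k}\ge N.$$
The assertions about $A$, $F$, $f(0)$ and $m$ are clear from the construction.

*Step 3: some probe is hit.* We show that, with probability tending to one as $B\to\infty$, uniformly in $\ell$, some probe is semi-active at some control $u(\mathbf v)$.

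Let $\sigma$ be the distribution of $X(\mathbf v)$ for uniform $\mathbf v$, conditional on $a^1,\dots,a^B$. Unconditionally, $X$ is a sum of $B$ independent variables bounded by a constant of the block. Chebyshev's inequality gives
$$\mathsf E\,\sigma(\mathbb R\setminus\Delta)=O(B^{-1/3}).$$
For $\mathbf v\ne\mathbf v'$, the difference $X(\mathbf v)-X(\mathbf v')$ is a nonconstant affine function of $a$, because the vectors $\gamma_v$ are distinct. It therefore vanishes with probability at most $1/N$, and
$$\mathsf E\sum_z\sigma(\{z\})^2\le V^{-B}+N^{-1}\le2/N.$$
By Markov's inequality, outside an event of probability $O(B^{-1/12})$ we have
$$\sigma(\Delta)\ge\tfrac12,\qquad\sum_z\sigma(\{z\})^2\le B^{1/12}/N.$$
The Cauchy–Schwarz inequality then shows that $X$ takes at least $N/(4B^{1/12})$ distinct values in $\Delta$.

Let $n_\tau$ of these values lie in $(\tau-1,\tau]$. For a probe belonging to $\tau$, the number $\tau-a_t$ is uniform on the $N$ points of $N^{-1}\mathbb Z$ in this interval. These numbers are independent of each other and of the shifts $a^\alpha$. So the conditional probability that no probe is hit equals
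$$\prod_\tau(1-n_\tau/N)^M\le\exp\big(-B^{1/12}/4\big).$$
This proves the claim. We choose $k_0$ so large that a hit has probability at least $1-\varepsilon$.

*Step 4: failure of* (Ψ) *and* (L). Let the probe $t$ be semi-active at $u=u(\mathbf v)$. Let $I$ be the union of the sets $I$ of the bases $v_\alpha$, and let $P$ consist of $t$ and all the sets $P_{v_\alpha}$. By (10), $f(u)+a\in Z(I,P)$. This flat has codimension $dB+1=m+1$, so (Ψ) fails. If the bases are feasible, then $P\subset I_0(u)$. This gives the failure of (L), together with ii).

*Step 5: failure of* (G). We first define the cost. For $v=(S,I)\in\mathscr V$ choose $\xi_v\in\operatorname{int}\Gamma(I_v^*)$. For $I\subset I'\subset I\cup P_v$, let $y(I')$ be the derivative in the direction $\xi_v$ of the state of the block constrained to $K(I')$. It is given by
$$y_i=0\quad(i\in I'),\qquad(A_0y-F_0\xi_v)_i=0\quad(i\notin I').$$
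In particular, $\langle A_0y,y\rangle=\langle F_0\xi_v,y\rangle$. Put $y^*=y(I^*_v)$ and $\zeta_v=2A_0y^*-F_0\xi_v$. For $y=y(I')$ it follows that
$$\langle\zeta_v,y^*-y\rangle=\langle A_0(y^*-y),y^*-y\rangle.\tag{14}$$

This number is positive if $I'\ne I_v^*$. Indeed, if $i\in I'\setminus I^*_v$, then $y_i=0<y^*_i$. If $i\in I^*_v\setminus I'$, then $(A_0y-F_0\xi_v)_i=0<(A_0y^*-F_0\xi_v)_i$. In either case $y\ne y^*$.

Take a $C^\infty$ mapping $\zeta:\mathbb R^2\to\mathbb R^s$ that equals $\zeta_v$ near $\Omega_v$ for each $v$, and put
$$j(u,x)=\sum_\alpha\langle\zeta(u^\alpha),x^\alpha\rangle-\sum_{\text{probes }t}x_t.$$
This cost does not depend on $a$.

Now let some probe be semi-active at $u=u(\mathbf v)$, and put $\xi=(\xi_{v_1},\dots,\xi_{v_B})$. By (13), $H(\xi)>0$. For $I\in\mathscr I(u)$, with the part $I^\alpha$ in the copy $\alpha$,
$$\mathrm DJ_I(u)\,\xi=\sum_\alpha\langle\zeta_{v_\alpha},y(I^\alpha)\rangle-H(\xi)\cdot\operatorname{card}\{\text{probes outside }I\}.$$
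By (14), this expression has a unique maximizer $I^\circ\in\mathscr I(u)$. It equals $I^*_{v_\alpha}$ in each copy and contains all semi-active probes.

Suppose $u+\xi'\in Q_{I^\circ}$. Each part of $\xi'$ then lies in the corresponding cone $\Gamma(I^*_{v_\alpha})$. Moreover, the multiplier of a semi-active probe becomes $-H(\xi')$, so $H(\xi')\le0$. By (13), the set of such $\xi'$ has no interior points. Hence $I^\circ$ does not occur in (6), and
$$\max_{q\in\partial J(u)}\langle q,\xi\rangle<\mathrm DJ_{I^\circ}(u)\,\xi.$$
Therefore $\mathrm DJ_{I^\circ}(u)\notin\partial J(u)$. □

**Remark 3.1.** In [13] the faces of the cells are replaced by their affine hulls. This costs nothing when exceptional sets are measured by Lebesgue measure, but it does in finite precision. Let $(1+\varepsilon)k\le\ell\le(\log_23-\varepsilon)k$. In our example for (Ψ), most shifts violate the hypothesis of [13; Theorem 2.1]. Yet by Theorem 2.1 above, most shifts satisfy its conclusion.

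**Remark 3.2.** The generic bound $\operatorname{card}I_0(u)\le m$ has a sharp substitute below the threshold. Let $\ell\to\infty$, $\log n=o(\ell)$ and $\ell=o(k)$. By (9), with probability tending to one,
$$\max_u\operatorname{card}I_0(u)\le m+(1+o(1))\,\frac k\ell\,\log_2(1+\sqrt2).$$
The constant cannot be lowered. Put $k_1=\lceil\ell/(\log_2\theta-\varepsilon)\rceil$, and place $\lfloor k/k_1\rfloor$ examples for (L), each of size $k_1$, side by side. Each always has a control with at least as many semi-active indices as it has control variables. With probability at least $1-\varepsilon$, independently of the other examples, it has a control with one more.

## 4. A SINGLE CONTROL

In applications there are often few controls, and one might also try to choose the digits of the shift cleverly instead of independently. The next example shows that the number of digits must still grow linearly in $k$. Its matrix, unlike those of Section 3, is badly scaled. The binary counter in it is of the kind familiar from [12] and [6].

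**Theorem 4.1.** For every $\ell\ge1$ there are an affine problem with $m=1$ and $K=[0,1]^{\ell+1}\times\mathbb R^2_+$, so that $k=2\ell+4$, and a linear cost $j$ with the following property. For every $a\in G_\ell$ there is a control $u^*$ near which $J$ is affine with slope $8$, whereas
$$\mathrm DJ_I(u^*)=16\ \text{ for }I=I_a(u^*),\qquad\mathrm DJ_I(u^*)=0\ \text{ for }I=I_a(u^*)\cup I_0(u^*).$$

**Proof.** Put $s=\ell+1$, $n=s+2$ and $z(x)=\sum_{i\le s}2^{s-i}x_i$. Define the affine functions
$$p_i=16\Big(u-\sum_{i'<i}2^{s-i'}x_{i'}-2^{s-i}\Big)\qquad(i\le s),$$
$$p_{s+1}=8\big(u-z(x)-\tfrac12\big),\qquad p_{s+2}=-p_{s+1}-z(x)/N.$$
Write $p_i=q_i(u)-\sum_{i'}W_{ii'}x_{i'}$. Here $W_{ii'}=0$ unless $i'<i$ and $i'\le s$.

Let $M=(2n\max|W_{ii'}|)^2$. Put $\mu_i=M^{s+1-i}$ for $i\le s+1$, and $\mu_{s+2}=1$. The data are
$$A_{ii}=\mu_i,\qquad A_{ii'}=A_{i'i}=\mu_iW_{ii'}\ \ (i'<i),\qquad f_i=\mu_iq_i,\qquad j=x_{s+1}-x_{s+2}.$$
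After symmetric scaling to unit diagonal, the off-diagonal entries of $A$ have modulus at most $1/(2n)$. So $A$ is positive definite. Furthermore,
$$\frac{(f(u)+a-Ax)_i}{\mu_i}=p_i-x_i+\frac{a_i}{\mu_i}-\sum_{i'>i}\frac{\mu_{i'}}{\mu_i}W_{i'i}\,x_{i'}.\tag{15}$$
The last sum vanishes for $i>s$. For $x\in[0,1]^n$, the right-hand side differs from $p_i$ by at most $3$.

Let $a\in G_\ell$. The integer $z^*=N(a_{s+1}+a_{s+2})$ lies in $[0,2^s)$. Let $x_1,\dots,x_s$ be its binary digits, so that $z(x)=z^*$. Put
$$u^*=z^*+\tfrac12-a_{s+1}/8,$$
and for $|u-u^*|\le1/8$ put
$$x_{s+1}=8\max(u-u^*,0),\qquad x_{s+2}=8\max(u^*-u,0).$$
Then $x\in[0,1]^n$ and $1/4\le u-z^*\le3/4$.

For $i\le s$ it follows that $p_i\ge4$ if $x_i=1$, and $p_i\le-4$ if $x_i=0$. By (15), each of the first $s$ variables rests on its bound with a positive multiplier. For the last two variables,
$$p_{s+1}+a_{s+1}=8(u-u^*),\qquad p_{s+2}+a_{s+2}=-8(u-u^*).$$
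Hence $x$ satisfies (3), and $J(u)=8(u-u^*)$ near $u^*$.

At $u^*$ exactly the last two constraints are semi-active. Imposing both gives $J_I=0$. Releasing both gives $J_I(u)=16(u-u^*)$. □

**Remark 4.1.** Both extreme choices of $I$ are wrong here, and one of them reports stationarity at a point where $J$ is smooth with a nonzero slope. For shifts with $53$ digits, $110$ constraints are enough.

**Remark 4.2.** Our lower bounds concern validity at all controls simultaneously, as asserted in [13]. They do not say that a particular run of a bundle method will reach a bad control. For a fixed number of controls, Theorems 2.1 and 4.1 place the worst-case number of digits per constraint for (G) between $1/2$ and $1$. We have not determined its exact value.
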